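# LOWER COMPLEXITY BOUNDS FOR APPROXIMATE M-STATIONARITY IN TWO-STAGE STOCHASTIC PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Xu and Ye for two-stage stochastic mathematical programs with equilibrium constraints (SMPECs) involve no convex hull, so they can be sharper than Clarke-type conditions when the distribution has atoms. We ask how much of this gain can be secured by a randomized algorithm with local access to the data. Let the first stage be unconstrained, let the recourse function be $L$-Lipschitz, and let $\alpha$ be the Euclidean norm of the sequence of atom masses. The conditions are to be met up to a residual $\varepsilon$, each scenario may move the first stage point by $\delta$, and the bound on the initial optimality gap is fixed and at least $4L\delta$. If $\varepsilon>\alpha L$, a number of queries independent of the dimension and of the curvature of the data suffices. If $\varepsilon<\alpha L$ and the gradients of the data have a large Lipschitz constant $H$, then $H^{c}$ queries are necessary, with $c>0$ independent of $H$. This holds in dimension $O(\log^2H)$, with one strongly monotone complementarity constraint, and from an exactly C-stationary starting point. For small $\varepsilon/(\alpha L)$ and dimension polynomial in $H$, the exponent improves to $1-O(\varepsilon/(\alpha L))$, while $O(H)$ queries suffice on the same class. With $\alpha=1$, both lower bounds also apply to finding a point near an approximately stationary point of a smooth Lipschitz function.

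**Key words.** stochastic mathematical program with equilibrium constraints, M-stationary points, Aumann's integral, atoms, oracle complexity

**AMS subject classifications.** 90C15, 90C33, 90C46, 90C60

## 1. Introduction

This paper is concerned with the two-stage stochastic program
$$\min_{x\in\mathbb R^n}\ V(x):=\mathbb E[v(x,\xi)],\tag{1.1}$$
where $\xi$ has distribution $P$ on $\mathbb R^d$ and $v(x,\xi)$ is the optimal value of
$$\min_{y,z}\ f(x,y,z,\xi)\quad\text{s.t.}\quad 0\in F(x,y,z,\xi)+\mathcal N_{\mathcal C}(z),\quad \psi(x,y,z,\xi)\le0.\tag{1.2}$$
The data $f,F,\psi$ are continuously differentiable, and $\mathcal N_{\mathcal C}$ is the limiting normal cone to a closed set $\mathcal C$. Under compactness, integrability, and qualification hypotheses, Xu and Ye [15] derived the necessary optimality conditions
$$0\in\mathbb E[\partial_xv(x,\xi)]\subset\mathbb E[\Psi(x,\xi)].\tag{1.3}$$
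Here $\partial$ is the limiting subdifferential. The set $\Psi(x,\xi)$ consists of the $x$-gradients of the Lagrangian of (1.2) at its optimal solutions and their M-multipliers.

The distinctive feature of [15] is that $P$ may have atoms. Aumann's integral convexifies on the nonatomic part of $P$, so only the atoms allow (1.3) to improve on its Clarke counterpart. The conditions were proposed partly as a target for numerical methods [15, section 6]. This raises the question of whether they can be strengthened to a guarantee that holds after a moderate number of steps.

For convexified conditions such guarantees exist. Zhang et al. [16] gave a dimension-free method for Goldstein stationarity, in which subgradients at nearby points may be averaged. Cutkosky, Mehta, and Orabona [6] improved the stochastic rate, and Kornowski [9] recently proved tight lower bounds for zero-respecting methods. Cui, Shanbhag, and Yousefian [5] obtained guarantees for smoothed SMPECs. Deterministic methods for Goldstein stationarity need exponentially many queries [7, 10]. If the gradient is $H$-Lipschitz, however, determinism costs only a factor logarithmic in $H$, as Jordan et al. [8] showed.

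Without convexification, the closest earlier result is due to Kornowski and Shamir [12]. They proved that getting near an approximately stationary point of a Lipschitz function takes exponentially many queries when the tolerances are small constants; see also [11]. Their instances have no curvature bound. They rest on a one-dimensional search for a point that must be located with extremely high precision. The bound $\Omega(H)$ of Carmon et al. [2] does concern smooth functions, but the Lipschitz constants of its instances grow with $H$.

These results leave room for a method that reaches (1.3) approximately, for smooth and Lipschitz data, at a cost polylogarithmic in $H$. We show that no such method exists once the tolerance is below a level set by the atoms. Let $p_1,p_2,\dots$ be the masses of the atoms of $P$, and put
$$\alpha:=\Big(\sum_ip_i^2\Big)^{1/2}.$$
Fix a Lipschitz constant $L$, a radius $\delta$, a gap bound $\Delta\ge4L\delta$, and a tolerance $\varepsilon<L$. The results for randomized local algorithms are as follows.

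- For $\varepsilon>\alpha L$ the complexity is bounded independently of $n$ and $H$. For every $\varepsilon<\alpha L$ and large $H$ it is at least $H^c$, already when $n=O(\log^2H)$ (Theorem 3.1). The upper bound combines known tools, and the contribution is the lower bound.
- For $\varepsilon\le10^{-4}\alpha L$ and $n$ polynomial in $H$, the complexity is $\Omega(H^{1-5000\varepsilon/(\alpha L)})$ on a class for which $O(H)$ queries suffice (Theorem 4.1).
- Both lower bounds hold, with $\alpha=1$, for deterministic smooth minimization (Corollary 5.1).

Section 2 sets up the model and reduces the lower bounds to the construction of certain random functions. Sections 3 and 4 give the two constructions. Section 5 treats the deterministic case, and section 6 lists what remains open.

## 2. Preliminary definitions and results

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(x,\delta)$ for the closed ball, and $t_+=\max\{t,0\}$. The expectation of a set-valued mapping is Aumann's integral, whose selections are measurable functions of $\xi$. The symbol $\Pr$ refers to the randomness of algorithms and constructions.

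**2.2. Approximate stationarity and local algorithms.** Throughout, $P$ and the positive numbers $L,\Delta,\delta,\varepsilon$ are fixed, with
$$\Delta\ge4L\delta,\qquad\varepsilon<L.$$

*Assumption* 2.1. The function $v(\cdot,\xi)$ is $L$-Lipschitz for each $\xi$, the function $v(x,\cdot)$ is integrable for each $x$, and $V(0)-\inf V\le\Delta$.

**Definition 2.2.** *A point $x$ is $(\delta,\varepsilon)$-stationary if*
$$\mathbb E\Big[\bigcup_{x'\in B(x,\delta)}\partial_xv(x',\xi)\Big]$$
*contains a vector of norm at most $\varepsilon$.*

Each scenario may use its own point $x'$, which makes lower bounds stronger. By Fatou's lemma in several dimensions [1], limits of such points as $\delta,\varepsilon\to0$ satisfy (1.3).

A *query* at $x$ returns the germ of the data at $x$, for all $(y,z,\xi)$ at once. Thus two instances give the same answer if their data agree for all $(y,z,\xi)$ and all first stage vectors in some neighborhood of $x$. The answer determines the second stage solutions, their multipliers, and $\partial_xv(x,\xi)$ in every scenario.

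A *local algorithm* knows $P$, $\mathcal C$, and the parameters. It chooses its queries and its output measurably from a random seed and the previous answers.

**2.3. A second stage with one complementarity constraint.** The lower bounds use only the following case of (1.2):
$$\min_{z\in\mathbb R}\ g^+(x,\xi)-z\quad\text{s.t.}\quad0\le z-g^+(x,\xi)+g^-(x,\xi)\ \perp\ z\ge0.\tag{2.1}$$
Let $\mathcal S(n,H)$ be the class of instances (2.1) that satisfy Assumption 2.1 and in which $g^\pm$ are continuously differentiable, $\|\nabla_xg^\pm\|\le L$, and $\nabla_xg^\pm(\cdot,\xi)$ are $H$-Lipschitz.

Let $T(n,H)$ be the least number of queries with which a local algorithm finds a $(\delta,\varepsilon)$-stationary point, with probability at least $2/3$, on every instance in $\mathcal S(n,H)$.

**Proposition 2.3.** *For (2.1) one has $v=\min\{g^+,g^-\}$. Both $\partial_xv(x,\xi)$ and $\Psi(x,\xi)$ equal the set of $x$-gradients of the functions $g^\pm$ that attain this minimum.*

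*Proof.* The only feasible point is $z=(g^+-g^-)_+$, which gives the formula for $v$. In the notation of [15, Definition 4.1], the multiplier equation is $\eta+\zeta=1$. The $x$-gradient of the Lagrangian is $(1-\eta)\nabla_xg^++\eta\nabla_xg^-$.

If $g^+<g^-$, then $\eta=0$. If $g^+>g^-$, then $\zeta=0$. If $g^+=g^-$, then $\eta$ and $\zeta$ cannot both be negative, so the M-multipliers are $\eta=0$ and $\eta=1$. This identifies $\Psi$.

Every limiting subgradient of a minimum of two smooth functions is an active gradient. Conversely, if two active gradients differ, each function is strictly the smaller one at points arbitrarily close to $x$. Hence both gradients belong to $\partial_xv$. ∎

On $\mathcal S(n,H)$ it therefore makes no difference which form of (1.3) is used. The hypotheses of [15, Theorem 3.11] hold as well:

- The perturbed feasible sets are bounded, locally uniformly in $\xi$.
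- The $x$-gradients of the data are bounded.
- The abnormal equation $\eta+\zeta=0$ has only the zero M-multiplier.
- Calmness is automatic, since the first stage is unconstrained.

When $g^+=g^-$ at a point, the C-multipliers there are all $\eta\in[0,1]$. We call $x$ *C-stationary* if $0\in\mathbb E[\Psi(x,\xi)]$ holds with C-multipliers in place of M-multipliers.

**2.4. Aumann's integral and atoms.** The next lemma is a form of the Shapley–Folkman–Starr estimate [14], with the probabilistic proof of Cassels [3].

**Lemma 2.4.** *Let $g_1,\dots,g_J:\mathbb R^d\to\mathbb R^n$ be measurable with norms at most $L$, and let $\lambda_1,\dots,\lambda_J$ be convex weights. Then there is a measurable selection $g(\xi)\in\{g_1(\xi),\dots,g_J(\xi)\}$ such that*
$$\|\mathbb E g\|^2\le\Big\|\sum_j\lambda_j\mathbb Eg_j\Big\|^2+\alpha^2L^2.$$

*Proof.* On the nonatomic part of $P$, Lyapunov's theorem gives a selection with the same integral as $\sum_j\lambda_jg_j$. On the atoms, choose the index $j$ independently with probabilities $\lambda_j$. The random vector $\mathbb Eg$ has mean $\sum_j\lambda_j\mathbb Eg_j$ and total variance at most $\sum_ip_i^2L^2$. Some realization therefore satisfies the bound. ∎

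We also need the following result. It is the guarantee of [6], combined with the smoothing step given there and Markov's inequality.

**Proposition 2.5** (see [6]). *Let Assumption 2.1 hold and let $0<\varepsilon'\le L$. There is a randomized method that evaluates $O(\Delta L^2/(\delta\varepsilon'^3))$ gradients $\nabla_xv$ at sampled scenarios and returns a point $x$ with the following property. With probability at least $2/3$, the convex hull of $\bigcup_{x'\in B(x,\delta/2)}\partial V(x')$ contains a vector of norm at most $\varepsilon'$.*

**2.5. Chains.** As in the zero-chain method of [2], we use random functions that disclose one parameter per query.

**Definition 2.6** (chain). *Let $\theta_1,\dots,\theta_N$ be independent random parameters. A $(\sigma,N,H_0)$-chain on $\mathbb R^{n_0}$ is a continuously differentiable function $h$ determined by these parameters, together with sets $A_\nu\subset\mathbb R^{n_0}$ determined by $\theta_\nu$, such that*

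(C1) *$\|\nabla h\|\le1$, the gradient $\nabla h$ is $H_0$-Lipschitz, and $h(0)-\inf h\le4$;*

(C2) *$\sum_\nu\Pr(x\notin A_\nu)\le1/(10N)$ for every fixed $x$;*

(C3) *for each $j$, some function $h^j$ determined by $\theta_1,\dots,\theta_j$ agrees with $h$ near every point of $A_j\cap\dots\cap A_N$;*

(C4) *$\|\nabla h\|\ge\sigma$ on $B(x,1)$ for every $x\in A_N$.*

**Proposition 2.7.** *Suppose that $\sigma\alpha L>\varepsilon$. There is an integer $k$, depending only on $P$, $\sigma$, and $\varepsilon/L$, such that the existence of a $(\sigma,N,H_0)$-chain on $\mathbb R^{n_0}$ implies*
$$T(n,H)\ge\frac N{2k}-1\qquad\text{for } n\ge kn_0,\quad H\ge LH_0/\delta.$$
*The bound holds on the subclass in which the origin is C-stationary. It also holds on the subclass in which $g^-\equiv g^+$.*

*Proof.* Choose atoms $\xi_1,\dots,\xi_k$ and disjoint open balls $O_i$ centered at them such that
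$$\sigma\Big(\sum_{i\le k}p_i^2\Big)^{1/2}-\sum_{i\le k}P(O_i\setminus\{\xi_i\})>\frac\varepsilon L.\tag{2.2}$$
Take smooth functions $b_i:\mathbb R^d\to[0,1]$ supported in $O_i$, with $b_i(\xi_i)=1$. Let $x^1,\dots,x^k\in\mathbb R^{n_0}$ be disjoint blocks of coordinates of $x$, and set
$$g^\pm(x,\xi)=L\delta\sum_{i\le k}b_i(\xi)\,h(\pm x^i/\delta).\tag{2.3}$$
By (C1), this instance belongs to $\mathcal S(n,H)$. At the origin, $g^+$ and $g^-$ have equal values and opposite gradients. The multiplier $\eta=1/2$ shows that the origin is C-stationary.

Suppose that all $2k$ points $\pm x^i/\delta$ lie in $A_N$, and consider a selection as in Definition 2.2. By Proposition 2.3 and (C4), its value at $\xi_i$ lies in the $i$th block and has norm at least $\sigma L$. It vanishes outside $\bigcup_iO_i$ and has norm at most $L$ everywhere. By (2.2), $x$ is not $(\delta,\varepsilon)$-stationary.

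Now take an algorithm with $T$ queries, where $2k(T+1)\le N$, and fix its seed. Simulate it by answering the $j$th query with $h^j$ in place of $h$. Let $x_1,\dots,x_T$ be the simulated queries and $x_{T+1}$ the output. Then $x_j$ depends only on $\theta_1,\dots,\theta_{j-1}$.

By independence and (C2), with probability at least $9/10$ we have $\pm x_j^i/\delta\in A_j\cap\dots\cap A_N$ for all $i\le k$ and $j\le T+1$. On this event, (C3) shows inductively that the true run coincides with the simulated one, and so its output is not $(\delta,\varepsilon)$-stationary. Averaging over the seed gives an instance with success probability at most $1/10$.

The same argument applies if $g^-$ is replaced by $g^+$. ∎

## 3. The threshold

**Theorem 3.1.** *Let $P,L,\Delta,\delta,\varepsilon$ be as in section 2.2.*

(i) *If $\varepsilon>\alpha L$, a local algorithm finds a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$ on every instance of (1.1)–(1.2) satisfying Assumption 2.1. The number of queries is*
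$$O\big(\Delta L^2\delta^{-1}(\varepsilon^2-\alpha^2L^2)^{-3/2}\big).$$

(ii) *In all cases, $T(n,H)\le2H\Delta/\varepsilon^2+1$.*

(iii) *If $\varepsilon<\alpha L$, there are constants $c,C>0$, independent of $n$ and $H$, such that*
$$T(n,H)\ge H^c$$
*for all sufficiently large $H$ and all $n\ge C\log^2H$. The bound holds even if the origin is known to be C-stationary.*

*Remark* 3.2. Two consequences are worth noting before the proof.

- By Lemma 2.4, the origin of (2.3) is $(0,\alpha L)$-stationary. A residual of $\alpha L$ is thus available without any query, while lowering it by any fixed percentage costs a power of $H$.
- Below the threshold, no query bound polynomial in $n$ and $\log H$ is possible.

**3.1. Construction of the chain.** For part (iii) we need a function whose gradient has almost constant length. Its building blocks are oscillating functions that are nearly zero at a typical point, although their gradients there have nearly unit length. Wherever one of them contributes too little to the gradient, later ones supply the deficit in orthogonal directions. Supplying a deficit by further oscillations is an idea from Nash [13].

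Fix $0<\gamma\le10^{-3}$, and choose $K$ so large that
$$(\gamma^2K/2)^{-\gamma^2}\le\gamma^4/2.\tag{3.1}$$
In particular, $K>2/\gamma^2$. Define finite sequences by concatenation:
$$I_0=(0),\qquad I_1=(0,1),\qquad I_{k+1}=(I_k,\,I_{k-1},\,k+1).$$
The length of $I_k$ lies between $(3/2)^k$ and $2^k$. Its last entry, $k$, is its only largest entry. Fix $M\ge2$, write $I_M=(\ell_1,\dots,\ell_N)$, and call $\ell_\nu$ the *level* of $\nu$. By induction:

(L1) $\ell_{\nu+1}\le\ell_\nu+2$.

(L2) Strictly between any two indices of equal level there is an index of larger level.

Let $x=(x^0,\dots,x^M)$ consist of $M+1$ blocks in $\mathbb R^b$, one for each level. Let the $\theta_\nu$ be independent and uniform on $[0,2\pi]^b$. Put $R_\nu=K^{\ell_\nu}$ and
$$u_\nu(x)=\frac{R_\nu}b\sum_{i=1}^b\sin\Big(\frac{\sqrt{2b}\,x_i^{\ell_\nu}}{R_\nu}+\theta_{\nu i}\Big),\qquad w_\nu=R_\nu(\|\nabla u_\nu\|^2-1),\qquad q_\nu=\max\{|u_\nu|,|w_\nu|\}.$$
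The function $w_\nu$ has the same form as $u_\nu$, with $\cos2t$ in place of $\sin t$. Also $\nabla w_\nu=2R_\nu\nabla^2u_\nu\nabla u_\nu$. Consequently,
$$q_\nu\le R_\nu,\quad\|\nabla u_\nu\|\le\sqrt2,\quad\|\nabla^2u_\nu\|\le\frac2{R_\nu},\quad\|\nabla q_\nu\|\le\min\{3,\,4\|\nabla u_\nu\|\}\ \text{ a.e.}\tag{3.2}$$

We use two cutoff functions. The first is $\chi(s)=\min\{1,(2-2s/\gamma^2)_+\}$. The second is
$$\beta(E)=\begin{cases}\min\{\sqrt{1-E},\ (1-E-\gamma^2)/\gamma\},&0\le E\le1-\gamma^2,\\0,&E\ge1-\gamma^2.\end{cases}$$
It is $(1/\gamma)$-Lipschitz and equals $\sqrt{1-E}$ for $E\le1-4\gamma^2$. Hence
$$|1-\beta(E)^2-E|\le5\gamma^2E\qquad\text{for }0\le E\le1+\gamma^2.\tag{3.3}$$
With the convention $\rho_N=0$, define
$$r_\nu=\Big(q_\nu-\frac{R_\nu}{K^3}\Big)_+,\qquad\rho_\nu=\max_{\mu>\nu}r_\mu,\qquad m_\nu=\max\Big\{\frac{q_\nu}{R_\nu},\frac{\rho_\nu}{R_\nu},\frac1K\Big\},$$
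$$c_\nu=(Km_\nu)^{-\gamma^2}\chi(\rho_\nu/R_\nu),\qquad E_\nu=c_\nu^2\|\nabla u_\nu\|^2,\qquad\beta_\nu=\beta(E_\nu).$$
All these functions are Lipschitz, and $c_\nu,\beta_\nu\in[0,1]$.

We have $E_\nu\le1+\gamma^2$. For $m_\nu\le\gamma^2$ this follows from $\|\nabla u_\nu\|^2\le1+m_\nu$, and otherwise it follows from (3.1). Furthermore,
$$\max\{q_\nu,\rho_\nu\}\le R_\nu/K\quad\Longrightarrow\quad c_\nu=1\ \text{ and }\ \beta_\nu=0,\tag{3.4}$$
because then $E_\nu\ge1-1/K\ge1-\gamma^2$. Finally, set
$$Y_{N+1}=0,\qquad Y_\nu=c_\nu u_\nu+\beta_\nu Y_{\nu+1}.$$
The chain will be a smoothed and rescaled copy of $Y_1$.

**3.2. Gradient estimates.** Fix a point $x$. Let $t$ be the first index with $\beta_t(x)=0$, or $t=N+1$ if there is none. Call $\nu\le\min\{t,N\}$ *active* if $c_\nu(x)>0$. An active index satisfies $\rho_\nu<\gamma^2R_\nu$ and $m_\nu\le1$.

**Lemma 3.3.** *The following hold at every point.*

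(i) *Active indices have distinct levels.*

(ii) *If $\nu<t$ is active, then $|Y_{\nu+1}|\le4R_\nu\min\{m_\nu,\gamma^2\}$.*

(iii) *At most two active indices satisfy $\rho_\nu\ge R_\nu/K$.*

*Proof.* Part (i). Let $\nu$ be active and $\nu<\mu<t$. Since $\beta_\mu>0$, (3.4) gives
$$\frac{R_\mu}{2K}<\max\{r_\mu,\rho_\mu\}\le\rho_\nu<\gamma^2R_\nu.$$
Thus $\ell_\mu\le\ell_\nu$ for all such $\mu$. By (L2) and (L1),
$$\ell_\mu<\ell_\nu\ \text{ for }\nu<\mu<t,\qquad\ell_t\ne\ell_\nu\ \text{ and }\ \ell_t\le\ell_\nu+2\ \text{ if }\nu<t\le N.\tag{3.5}$$
This proves (i).

Part (ii). Unrolling the recursion bounds $|Y_{\nu+1}|$ by the sum of $|u_\mu|$ over active $\mu>\nu$. By (i) and (3.5), the indices $\mu<t$ contribute at most $2R_\nu/K$. If $t\le N$, then
$$|u_t|\le r_t+R_t/K^3\le\rho_\nu+R_\nu/K.$$
Hence $|Y_{\nu+1}|\le4\max\{\rho_\nu,R_\nu/K\}$, which implies (ii).

Part (iii). Let $\nu<t$ be active with $\rho_\nu\ge R_\nu/K$. By (3.5), $r_\mu<R_\mu\le R_\nu/K$ for $\nu<\mu<t$. Therefore
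$$\rho_{t-1}=\rho_\nu\in[K^{\ell_\nu-1},K^{\ell_\nu}).$$
This determines $\ell_\nu$, and hence $\nu$ by (i). The only other candidate is $t$ itself. ∎

Put $S_\nu=\beta_1\cdots\beta_{\nu-1}$ and $G=\sum_\nu S_\nu c_\nu\nabla u_\nu$. The essential point of the next lemma is that its bounds do not depend on $M$.

**Lemma 3.4.**

(i) *$\|G\|\le1+\gamma$ everywhere, and $\|G\|\ge1-\gamma$ wherever $q_N\le R_N/K$.*

(ii) *$\|\nabla Y_1-G\|\le256\gamma$ almost everywhere.*

*Proof.* Part (i). Only active indices contribute to $G$, and they use distinct blocks. Hence $\|G\|^2=\sum_\nu S_\nu^2E_\nu$. Apply (3.3) to $E_\nu$, multiply by $S_\nu^2$, and sum. Since $S_\nu^2(1-\beta_\nu^2)=S_\nu^2-S_{\nu+1}^2$, we obtain
$$\big|\,1-S_{N+1}^2-\|G\|^2\,\big|\le5\gamma^2\|G\|^2.$$
This gives the upper bound. If $q_N\le R_N/K$, then $S_{N+1}=0$ by (3.4), and the lower bound follows.

Part (ii). Work at a point where all the Lipschitz functions in the construction are differentiable. The recursion gives
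$$\nabla Y_1-G=\sum_\nu S_\nu e_\nu,\qquad e_\nu:=u_\nu\nabla c_\nu+Y_{\nu+1}\nabla\beta_\nu.$$
For $\nu>t$ we have $S_\nu=0$. If $c_\nu=0$, then $c_\nu$ attains its minimum and $\beta_\nu$ its maximum, so $e_\nu=0$. Thus only active indices matter. Similarly, $\nabla\beta_t=0$ when $t\le N$.

Fix an active $\nu$ and omit the subscript. The factor $\chi(\rho/R)$ varies only where $m\ge\gamma^2/2$. Hence (3.1), (3.2), and $m\le1$ give
$$\|\nabla c\|\le\frac{3\gamma^2}{Rm}+\frac{\gamma^4}2\cdot\frac6{\gamma^2R}\le\frac{6\gamma^2}{Rm}.\tag{3.6}$$
It follows that
$$\|\nabla E\|\le2\sqrt E\Big(\sqrt2\,\|\nabla c\|+\frac2R\Big)\le\sqrt E\Big(\frac{17\gamma^2}{Rm}+\frac4R\Big).$$
Use Lemma 3.3(ii) if $\nu<t$, and $\nabla\beta_t=0$ if $\nu=t$. In both cases,
$$\|Y_{\nu+1}\nabla\beta_\nu\|\le\gamma^{-1}(68\gamma^2+16\gamma^2)\sqrt E=84\gamma\sqrt E.\tag{3.7}$$

Suppose first that $\rho<R/K$. Near the point, $c=\max\{Kq/R,1\}^{-\gamma^2}$ depends only on the block of $\nu$. The same is then true of $\beta_\nu$, so $e_\nu$ lies in that block. By (3.2),
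$$\|\nabla c\|\le\frac{\gamma^2c\,\|\nabla q\|}{Rm}\le\frac{4\gamma^2\sqrt E}{Rm}.$$
Since $|u|\le Rm$, (3.7) gives $\|e_\nu\|\le85\gamma\sqrt{E_\nu}$. These vectors are mutually orthogonal by Lemma 3.3(i). Their total contribution to $\sum_\nu S_\nu e_\nu$ therefore has norm at most $85\gamma\|G\|$.

By Lemma 3.3(iii), at most two active indices remain. For each of them, (3.6) and (3.7) give $\|e_\nu\|\le6\gamma^2+84\gamma\sqrt E\le85\gamma$. The total is at most $85\gamma(1+\gamma)+170\gamma\le256\gamma$. ∎

**Proposition 3.5.** *For every $\sigma\in(0,1)$ there is a constant $C$ with the following property. For each $M\ge2$ there is a $(\sigma,N',e^{CM})$-chain with $N'\ge(3/2)^{M-2}$, on a space of dimension at most $CM^2$.*

*Proof.* Choose $\gamma$ so that $(1-300\gamma)/(1+300\gamma)\ge\sigma$. Implied constants below depend only on $\gamma$ and $K$. Put
$$\widetilde A_\nu=\{x:q_\nu(x)\le R_\nu/(2K^3)\}.$$
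For fixed $x$, each of $u_\nu/R_\nu$ and $w_\nu/R_\nu$ is an average of $b$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives
$$\Pr(x\notin\widetilde A_\nu)\le4e^{-b/(8K^6)}.$$
For $b=\lceil8K^6\log(40\cdot4^M)\rceil$, these probabilities sum to at most $1/(10N)$. The dimension is $n_0=(M+1)b=O(M^2)$.

*Smoothing.* The functions $c_\nu$, $\beta_\nu$, and $\nabla u_\nu$ are bounded and $O(1)$-Lipschitz, so $G$ is $O(N^2)$-Lipschitz. Choose $s\le1/(12K^3)$ with $1/s=O(N^2)$ such that $\|G(x)-G(x')\|\le\gamma$ whenever $\|x-x'\|\le s$. Let $\bar Y(x)$ be the average of $Y_1$ over $B(x,s)$. By Lemma 3.4,
$$\|\nabla\bar Y\|\le1+300\gamma\ \text{ everywhere},\qquad\|\nabla\bar Y\|\ge1-300\gamma\ \text{ where }q_N\le R_N/K.\tag{3.8}$$
The symmetric difference of $B(x,s)$ and $B(x',s)$ has relative volume at most $2n_0\|x-x'\|/s$. Hence $\nabla\bar Y$ is $(4n_0/s)$-Lipschitz.

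*Dependence on the parameters.* Let $x\in\widetilde A_j\cap\dots\cap\widetilde A_N$. On $B(x,2s)$ we have $r_\nu=0$ for all $\nu\ge j$, and so $\beta_j=0$ by (3.4). On that ball, $Y_1$ coincides with the function constructed from the indices $1,\dots,j$ alone. Their averages therefore coincide near $x$.

*Behavior near typical points.* The sequence $I_M$ begins with $I_{M-2}$; let $N'$ be the length of the latter. Let $x\in\widetilde A_{N'}\cap\dots\cap\widetilde A_N$. On $B(x,s)$, all active indices have level at most $M-2$. By Lemma 3.3(i),
$$|\bar Y(x)|\le2K^{M-2}\le\delta_0/2,\qquad\delta_0:=K^{M-1}/6.$$
Since $q_N$ is 3-Lipschitz, we also have $q_N\le R_N/K$ on $B(x,\delta_0)$.

*Normalization.* Let $\Gamma:\mathbb R\to[-2,2]$ be the identity on $[-3/2,3/2]$, with $|\Gamma'|\le1$ and $\Gamma'$ 1-Lipschitz. Define
$$h(x)=\Gamma\Big(\frac{\bar Y(\delta_0x)}{(1+300\gamma)\delta_0}\Big).$$
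Merge $\theta_{N'},\dots,\theta_N$ into one last parameter. Put $A_\nu=\delta_0^{-1}\widetilde A_\nu$ for $\nu<N'$, and $A_{N'}=\delta_0^{-1}\bigcap_{\nu\ge N'}\widetilde A_\nu$.

Properties (C2) and (C3) were established above. Property (C1) holds with $H_0=O(M^24^MK^M)$. On the unit ball around a point of $A_{N'}$, the argument of $\Gamma$ stays in $[-3/2,3/2]$. Thus (C4) follows from (3.8). ∎

**3.3. Proof of Theorem 3.1.** Part (i). Put $\varepsilon'=\frac12(\varepsilon^2-\alpha^2L^2)^{1/2}$, and let $x$ be a successful output of the method in Proposition 2.5.

By the theorems of Rademacher and Fubini, there is a set $X_0$ of full Lebesgue measure at each point of which $v(\cdot,\xi)$ is differentiable for $P$-almost every $\xi$. On $X_0$ we have $\nabla V=\mathbb E[\nabla_xv]$. Clarke's gradient formula [4, Theorem 2.5.1] expresses $\operatorname{co}\partial V$ as the convex hull of limits of gradients taken in any set of full measure. It yields finitely many points $x_j\in X_0\cap B(x,\delta)$ and convex weights $\lambda_j$ with
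$$\Big\|\sum_j\lambda_j\nabla V(x_j)\Big\|\le2\varepsilon'.$$
Lemma 2.4, applied to $g_j=\nabla_xv(x_j,\cdot)$, shows that $x$ is $(\delta,\varepsilon)$-stationary.

Part (ii). At $x$, select the active function $g^\pm$ in each scenario, preferring $g^+$ in a tie. Let $\bar g$ be the expectation of its gradient. If $\|\bar g\|\le\varepsilon$, then $x$ is $(\delta,\varepsilon)$-stationary by Proposition 2.3. Otherwise, since the selected function majorizes $v$ and equals it at $x$,
$$V(x-\bar g/H)\le V(x)-\|\bar g\|^2/(2H)<V(x)-\varepsilon^2/(2H).$$
Starting from the origin, this can happen at most $2H\Delta/\varepsilon^2$ times.

Part (iii). Choose $\sigma\in(\varepsilon/(\alpha L),1)$. Let $C$ be the constant in Proposition 3.5, and take $M=\lfloor C^{-1}\log(H\delta/L)\rfloor$. Proposition 2.7 gives
$$T(n,H)\ge\frac{(3/2)^{M-2}}{2k}-1\qquad\text{for }n\ge kCM^2.$$
For large $H$ this is the stated bound, after renaming the constants. ∎

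## 4. The case of small tolerances

The exponent in Theorem 3.1(iii) is small. A different chain shows that the exponent of the upper bound in Theorem 3.1(ii) is approached as $\varepsilon/(\alpha L)\to0$.

**Theorem 4.1.** *In the setting of section 2.2, suppose that $\varepsilon\le10^{-4}\alpha L$. There are constants $c,C>0$, independent of $n$ and $H$, such that*
$$T(n,H)\ge c\,H^{\,1-5000\varepsilon/(\alpha L)}$$
*for all sufficiently large $H$ and all $n\ge H^C$. The bound holds even if the origin is known to be C-stationary.*

**4.1. A monotone construction.** Each step of the construction doubles the number of variables and multiplies the scale by only slightly more than 2. As in [2], monotonicity prevents cancellation in the gradient.

In this section, let
$$K\in(2,3],\qquad a=\frac{18}{K-2},\qquad\Lambda=19a.$$
Let $\kappa(z)=1-3z^2+2z^3$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. For $0\le z\le1$,
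$$z^2\le1-\kappa(z)^2\le6z^2,\qquad0\le-\kappa'(z)\le\min\{6z,\,3/2\}.\tag{4.1}$$
Let $\varphi_1$ and $\varphi_2$ vanish at $+\infty$ and satisfy
$$-\varphi_1'(t)=\min\{1,(t+2)_+,(3-t)_+\},\qquad-\varphi_2'(t)=\min\{1,(t-1)_+,(4-t)_+\}.$$
Their ranges are $[0,4]$ and $[0,2]$. Put $N_k=2^{k+1}-1$, $Z_0=6$, and $Z_k=2Z_{k-1}+6K^k$. Summing a geometric series gives $Z_k\le aK^k$.

We define $D_k:\mathbb R^{N_k}\to\mathbb R$ recursively. Write the last coordinate of $y$ as $K^kt$, and set
$$D_k(y)=\kappa(t-1)X+K^k\varphi_2(t).$$
For $k=0$, let $X=\varphi_1(t)$. For $k\ge1$, write $y=(y',y'',K^kt)$ with $y',y''\in\mathbb R^{N_{k-1}}$. Denote the last coordinates of $y'$ and $y''$ by $K^{k-1}t'$ and $K^{k-1}t''$. Put $B_1=\kappa(4-t')$ and $B_2=\kappa(4-t'')$, and let
$$X=D_{k-1}(y')+Z_{k-1}+4K^k-B_1\Big(Z_{k-1}-D_{k-1}(y'')+B_2K^k\big(4-\varphi_1(t)\big)\Big).$$

**Lemma 4.2.** *The function $D_k$ is continuously differentiable and has the following properties.*

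(i) *It takes values in $[0,Z_k]$ and is nonincreasing in each coordinate. Its partial derivative in $y_\nu$ vanishes when $y_\nu\ge4K^k$.*

(ii) *$\|\nabla D_k\|\le\Lambda$ everywhere. If $t\le3$ and all $y_\nu\ge-1$, then $\|\nabla D_k\|^2\ge1/6$.*

(iii) *$\nabla D_k$ is $C_0a$-Lipschitz, where $C_0$ is an absolute constant.*

(iv) *If $|y_\nu|<1$ for all $\nu\ge j$, then $D_k(y)=D_k(y_1,\dots,y_j,0,\dots,0)$.*

*Proof.* We use induction on $k$.

Part (i). The factor $B_1$ is nondecreasing. The bracket that it multiplies is nondecreasing and lies in $[0,Z_{k-1}+4K^k]$. Hence $X$ is nonincreasing and lies in $[0,Z_k-2K^k]$. Each function of $t$, $t'$, or $t''$ in the definition is constant once that variable exceeds $4$. The assertions follow.

Part (ii). Let $k\ge1$. All lower bounds below are under the hypothesis that every $y_\nu\ge-1$. We claim that
$$(1-B_1^2)/6\le\|\nabla_{y'}X\|^2\le\Lambda^2(1-B_1^2).\tag{4.2}$$
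If $t'\le3$, then $B_1$ and its derivative vanish, and (4.2) is the induction hypothesis. If $t'\ge3$, then $D_{k-1}(y')=K^{k-1}\varphi_2(t')$, so only the last coordinate of $y'$ matters. Put $z=(4-t')_+$. The two contributions to this partial derivative have the same sign. Since $Z_k/K^{k-1}\le3a$, its magnitude lies in $[z,(1+18a)z]$. Now (4.1) gives (4.2).

The same argument bounds $\|\nabla_{y''}X\|^2$, with $B_1^2(1-B_2^2)$ in place of $1-B_1^2$. Put $W=B_1B_2$. Adding the two estimates gives
$$(1-W^2)/6\le\|\nabla_{(y',y'')}X\|^2\le\Lambda^2(1-W^2).$$
The last partial derivative of $X$ is $W\varphi_1'(t)$. These two statements also hold for $k=0$, with $W=1$.

For $t\ge2$ we have $D_k=K^k\varphi_2(t)$, and (ii) is immediate. For $t\le2$, put $z=(t-1)_+$ and $\kappa=\kappa(z)$. The last partial derivative of $D_k$ has magnitude $\kappa W|\varphi_1'(t)|+\omega$, where $z\le\omega\le(1+6a)z$. Hence
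$$\|\nabla D_k\|^2\le\kappa^2\Lambda^2(1-W^2)+2\kappa^2W^2+2(1+6a)^2z^2\le\Lambda^2(\kappa^2+z^2)\le\Lambda^2.$$
Since $|\varphi_1'|=1$ on $[-1,2]$, we also have
$$\|\nabla D_k\|^2\ge\kappa^2(1-W^2)/6+\kappa^2W^2+z^2\ge\kappa^2/6+z^2\ge1/6.$$

Part (iii). The function $D_k$ is piecewise polynomial. On each piece, the terms of its Hessian that contain second derivatives of $D_{k-1}$ form the block diagonal matrix
$$\kappa(t-1)\operatorname{diag}\big(\nabla^2D_{k-1}(y'),\ B_1\nabla^2D_{k-1}(y''),\ 0\big).$$
There is a bounded number of other terms, each of norm $O(Z_kK^{-2k}+\Lambda K^{-k})=O(aK^{-k})$. The Hessian bound thus increases by $O(aK^{-k})$ at step $k$. Summing over $k$ proves (iii).

Part (iv). We may assume $j<N_k$. Then $t<1$, so $D_k=X+2K^k$. If $j$ is an index of $y'$, then $B_1=0$, and $D_k$ equals $D_{k-1}(y')$ plus a constant. If $j$ is an index of $y''$, then $B_2=0$, and $D_k$ depends only on $y'$ and $D_{k-1}(y'')$. The induction hypothesis applies in both cases. ∎

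**4.2. Proof of Theorem 4.1.** Put $\sigma=2\varepsilon/(\alpha L)$ and $K=2+3078\sigma$. Then $K\le3$ and $\sigma=1/(9\Lambda)$. Fix $M$ and let $N=N_M$.

*Negative coordinates.* Let $\tau(y)$ be the distance from $y$ to $[-1/2,\infty)^N$. Put $Q=\tau^2$ where $\tau\le1/2$, and $Q=\tau-1/4$ elsewhere. The gradient of $Q$ is 2-Lipschitz and has nonpositive components. Its norm is at most 1, and equals 1 if some $y_\nu<-1$. Moreover, $0\le Q(y)\le\|y\|$ and $\langle\nabla Q(y),y\rangle\ge0$.

Set $\Phi=D_M+Q$. The components of $\nabla D_M$ and $\nabla Q$ have the same sign, so Lemma 4.2 gives
$$\|\nabla\Phi\|\le\Lambda+1,\qquad\langle\nabla\Phi(y),y\rangle\ge-4\Lambda K^MN,\qquad\|\nabla\Phi(y)\|^2\ge\tfrac16\ \text{ if }y_N\le3K^M.\tag{4.3}$$

*Random directions.* Let $x$ consist of $N$ blocks $x^\nu\in\mathbb R^b$. Let the $\theta_\nu$ be independent and uniform on the unit sphere of $\mathbb R^b$, and put $(Ux)_\nu=\langle\theta_\nu,x^\nu\rangle$. The rows of $U$ are orthonormal. With $r=300\Lambda^2K^MN$, define
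$$\tilde h(x)=\kappa\Big(\frac{\|x\|}r-2\Big)\Phi(Ux)+(\Lambda+8)\int_0^{\|x\|}\min\Big\{1,\Big(\frac sr-1\Big)_+\Big\}\,ds.$$

For $\|x\|\le3r$ we have $0\le\Phi(Ux)\le4r$. The gradient of the first term therefore has norm at most $\Lambda+7$. Consequently $\|\nabla\tilde h\|\le3\Lambda$ everywhere, and $\|\nabla\tilde h\|\ge1$ for $\|x\|\ge2r$.

For $\|x\|\le2r$ the cutoff equals 1, and the second term vanishes when $\|x\|\le r$. If also $(Ux)_N\le3K^M$, then (4.3) gives
$$\|\nabla\tilde h(x)\|^2\ge\frac16-\frac{2(\Lambda+8)\cdot4\Lambda K^MN}r\ge\frac19.$$
Finally, $\tilde h\ge0$, $\tilde h(0)\le aK^M$, and $\nabla\tilde h$ is $O(a)$-Lipschitz.

*The chain.* Put
$$\widetilde A_\nu=\{x:\|x\|>4r\ \text{ or }\ |(Ux)_\nu|<1/2\},\qquad A_\nu=K^{-M}\widetilde A_\nu,\qquad h(x)=\frac{\tilde h(K^Mx)}{3\Lambda K^M}.$$
The estimates above give (C1) with $H_0=O(K^M)$. They also give (C4), since within distance $K^M$ of $\widetilde A_N$ either $\|x\|\ge2r$ or $(Ux)_N\le3K^M$.

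Chebyshev's inequality gives $\Pr(x\notin\widetilde A_\nu)\le64r^2/b$. Thus (C2) holds for $b=\lceil640r^2N^2\rceil$.

For (C3), define $h^j$ by replacing the rows of $U$ after the $j$th with zero. Where $\|x\|>3r$, the function $\tilde h$ does not depend on $U$. At the remaining points of $\widetilde A_j\cap\dots\cap\widetilde A_N$, use Lemma 4.2(iv) and the fact that $Q$ does not depend on coordinates exceeding $-1/2$.

We have obtained a $(\sigma,N,O(K^M))$-chain with $N\ge2^M$, in dimension $Nb=e^{O(M)}$. Take the largest $M$ allowed by the condition $H\ge LH_0/\delta$. Proposition 2.7 gives $T(n,H)\ge cH^{\log2/\log K}$ for large $H$ and $n\ge H^C$. Since $\log K\le\log2+1539\sigma$,
$$\frac{\log2}{\log K}\ge1-2500\sigma=1-\frac{5000\,\varepsilon}{\alpha L}.\qquad∎$$

## 5. The deterministic smooth program

The complementarity constraint in (2.3) serves to make the starting point C-stationary. The difficulty itself comes from the absence of a convex hull over nearby points, and it is present for smooth objectives too.

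**Corollary 5.1.** *Fix $\delta>0$, $0<\varepsilon<L$, and $\Delta\ge4L\delta$. Consider the $L$-Lipschitz functions $g:\mathbb R^n\to\mathbb R$ with $H$-Lipschitz gradient and $g(0)-\inf g\le\Delta$. Suppose that a randomized local algorithm makes $T$ queries and, for every such $g$, returns with probability at least $2/3$ a point within distance $\delta$ of $\{x:\|\nabla g(x)\|\le\varepsilon\}$. Then, for sufficiently large $H$ and constants $c,C>0$ independent of $n$ and $H$,*

(i) *$T\ge H^c$ if $n\ge C\log^2H$;*

(ii) *$T\ge cH^{1-5000\varepsilon/L}$ if $\varepsilon\le10^{-4}L$ and $n\ge H^C$.*

*Proof.* Let $P$ be a point mass, so that $\alpha=1$. Use the subclass $g^-\equiv g^+$ of Proposition 2.7 in the proofs of Theorems 3.1(iii) and 4.1. ∎

On the same class, Goldstein stationarity needs a number of queries independent of $H$, by Proposition 2.5. The corollary therefore shows that the separation found by Kornowski and Shamir [12] survives a curvature bound. It is polynomial in $H$ for every $\varepsilon<L$, and nearly linear when $\varepsilon/L$ is small.

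## 6. Final comments

The conditions of [15] gain over their convexified form only on the atoms of $P$. Theorem 3.1 shows that, for local algorithms in the worst case, any fixed gain below the rounding level $\alpha L$ has a cost polynomial in the curvature. For a sample average problem with $m$ distinct, equally weighted scenarios, this level is $L/\sqrt m$. For a nonatomic distribution it is zero.

The lower bounds concern oracle access and say nothing about explicitly given data, such as affine data. Three questions remain open: the boundary case $\varepsilon=\alpha L$, the exact exponent of $H$ as a function of the tolerance, and whether the nearly linear bound of Theorem 4.1 holds in dimension polylogarithmic in $H$.

## REFERENCES

[1] Z. Artstein, *A note on Fatou's lemma in several dimensions*, J. Math. Econom., 6 (1979), pp. 277–282.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

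[3] J. W. S. Cassels, *Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem*, Math. Proc. Cambridge Philos. Soc., 78 (1975), pp. 433–436.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] S. Cui, U. V. Shanbhag, and F. Yousefian, *Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs*, Math. Program., 198 (2023), pp. 1153–1225.

[6] A. Cutkosky, H. Mehta, and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, in Proceedings of ICML, 2023; arXiv:2302.03775.

[7] Y. Ding and Y. Yuan, *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082, 2026.

[8] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, in Proceedings of COLT, 2023.

[9] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.

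[10] G. Kornowski, *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837, 2026.

[11] G. Kornowski, S. Padmanabhan, and O. Shamir, *On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization*, arXiv:2409.10323, 2024.

[12] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 23 (2022); arXiv:2104.06763.

[13] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., 60 (1954), pp. 383–396.

[14] R. M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica, 37 (1969), pp. 25–38.

[15] H. Xu and J. J. Ye, *Necessary optimality conditions for two-stage stochastic programs with equilibrium constraints*, SIAM J. Optim., 20 (2010), pp. 1685–1715.

[16] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, in Proceedings of ICML, 2020.
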